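\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textsc{The Limits of Fitting Pickands Functions to Reflected Extremes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hasan et al.\ estimate joint survival probabilities of a multivariate extreme value distribution (MEV) by reflecting the data and fitting a Pickands function with a $d$-max-decreasing neural network. We study the error that remains with unlimited exact MEV data and known margins. Our main tool is a representation valid for every MEV: the probability that all coordinates exceed their $(1-u)$-quantiles is a probability generating function of $u$. Along these common quantiles, a reflected fit that is correct at one level is therefore too small at every rarer level, unless the MEV consists of independent blocks of identical coordinates. For the pointwise minimizer of the training loss we find the sharp universal threshold. In every dimension it never overestimates when $u\le u_*\approx0.266$, where $(1-u_*)\log(1-u_*)=(\pi^2/6-1)u_*\log u_*$, and this fails at every larger level. We also construct MEVs for which every reflected extreme value copula has uniform error $1-O(d^{-1/6}\log d)$. As a by-product, we obtain a bound on the total influence of monotone $k$-CNF formulas that is attained by tribes at every width and bias.
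\end{abstract}

\section{Introduction}

The risk of a regional flood or a market-wide crash is the probability that many variables are large together. A Pickands function directly describes a different event, namely that none of them is large. Passing from one to the other by inclusion--exclusion takes $2^d$ terms, which is out of reach in the dimensions for which \citet{hasan} designed their $d$-max-decreasing neural networks ($d$MNNs).

Their Appendix~C offers a shortcut. One reverses the order of each margin, fits a Pickands function to the reflected sample, and reads off a survival probability from one evaluation of the fitted copula. The change of variables is exact and preserves the extreme value margins. However, the reflected copula is in general not an extreme value copula, so the approximation theorem for $d$MNNs does not apply to it. We determine the sign of the resulting error in the tail and show how large the error can remain after any improvement to the architecture or its training.

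\subsection*{Background: Survival Copulas and Reflected Fits}

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. Let $\Lambda$ be a measure on the unit simplex $\Delta_{d-1}$ with $\int s_k\dd\Lambda=1$ for all $k$, and put $\ell(\mathbf{x})=\int\max_kx_ks_k\dd\Lambda(\bs)$. The restriction of $\ell$ to $\Delta_{d-1}$ is a \emph{Pickands function}. If $\Pi$ is a Poisson process on $(0,\infty)\times\Delta_{d-1}$ with intensity $\mathrm{d}r\dd\Lambda(\bs)$, then
\begin{equation}\label{eq:poisson}
X_k=\max_{(r,\bs)\in\Pi}s_k/r,\qquad k\in[d],
\end{equation}
is the corresponding MEV with unit Fr\'echet margins. All MEVs below are standardized in this way. For nonempty $I\subseteq[d]$, the \emph{tail dependence coefficient} is $\chi_I=\int\min_{k\in I}s_k\dd\Lambda$, and $\chi=\chi_{[d]}$. We call $X$ \emph{block independent} if its coordinates split into independent blocks and are almost surely equal within each block.

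The reflected variables $U_k=1-e^{-1/X_k}$ are uniform. Their distribution function
\[
\bar C(\bu)=\PP[U_1\le u_1,\dots,U_d\le u_d]
\]
is the \emph{survival copula}. It is the probability that each $X_k$ exceeds its $(1-u_k)$-quantile.

\begin{definition}[Reflected fit]
For a positive function $A$ on $\Delta_{d-1}$, the reflected fit with parameter $A$ approximates $\bar C$ by
\[
C_A(e^{-zw_1},\dots,e^{-zw_d})=e^{-zA(\bw)},\qquad z\ge0,\ \bw\in\Delta_{d-1}.
\]
\end{definition}

\citet{hasan} choose $A$ among $d$MNNs by minimizing the sample version of
\begin{equation}\label{eq:loss}
\E\big[A(\bw)Z_{\bw}-\log A(\bw)\big],\qquad Z_{\bw}=\min_k\frac{-\log U_k}{w_k},
\end{equation}
averaged over uniform $\bw$. The pointwise minimizer of \eqref{eq:loss} is
\[
A^\dagger(\bw)=1/\E Z_{\bw}.
\]
This is the function that the loss asks the network to reproduce. It is also the almost sure limit of the estimator of \citet{pickands} on the reflected sample.

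At a common quantile we write $h(u)=\bar C(u,\dots,u)$. A reflected fit reports $u^a$ there, where $a=dA(1/d,\dots,1/d)$. The exponent belonging to $A^\dagger$ is denoted by $a^\dagger$.

\medskip\noindent\textbf{Related Work.}
Distributions whose survival copula is an extreme value copula are known as inverted max-stable \citep{lt97,wt12}. Exponential decay along rays underlies the tail models of \citet{lt96} and \citet{wt13}. It is well understood that inverted models are asymptotically independent, apart from degenerate cases, and so understate asymptotically dependent tails as $u\to0$. The limiting tail of $\bar C$ is studied by \citet{koike}. These results concern the limit, whereas our main inequalities hold at finite levels, uniformly over models and dimensions.

At finite levels, association of MEVs gives $h(u)\ge u^d$ \citep{mo83}. This also follows from the endpoint $u\to1$ of our Corollary~\ref{cor:cross}. The function $h$ depends only on the extremal coefficients, which can be realized by a shock model of Marshall--Olkin type \citep{mo67,st02,jns}. We use this known reduction. For shock models, the closure theorem of \citet{bem} bounds the probability at a rare level from above in terms of a less rare one. We know of no earlier sharp bound in the other direction, nor of the representation in Theorem~\ref{thm:pgf}. Conditioning on the Poisson point that attains a maximum is a standard device \citep{dem}. Earlier work on Boolean formulas is discussed in Section~\ref{sec:cnf}.

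\medskip\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item We prove that $h$ is a probability generating function for every MEV, and deduce a sharp lower bound for extrapolating it.
\item We find the largest range of levels on which $u^{a^\dagger}\le h(u)$ for all MEVs. On every other ray, the fit $A^\dagger$ is either exact or eventually too small by an unbounded factor.
\item We construct $d$MNNs whose survival copulas are at uniform distance $1-o(1)$ from all extreme value copulas.
\item We derive a sharp influence inequality for monotone CNF formulas.
\end{enumerate}

\section{A Representation of Joint Exceedances}

The maximum of the coordinates of an MEV is a rescaled Fr\'echet variable. The minimum turns out to have a simple description as well: it is the minimum of an independent sample of random size.

\begin{theorem}[Random Sample Size]\label{thm:pgf}
Let $X$ be an MEV and $\mathbf b\in(0,1]^d$. There is a random positive integer $N$ such that
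\[
\min_{k\in[d]}b_kX_k\overset{\mathrm{law}}{=}\min(Y_1,\dots,Y_N),
\]
where the $Y_i$ are i.i.d.\ unit Fr\'echet variables independent of $N$. For $\mathbf b=(1,\dots,1)$ this reads
\begin{equation}\label{eq:pgf}
h(u)=\E\,u^N,\qquad 0\le u\le1.
\end{equation}
In that case $\PP[N=1]=\chi$, the mean of $N$ is the number of distinct random variables among $X_1,\dots,X_d$, and $N$ is constant if and only if $X$ is block independent.
\end{theorem}

\begin{proof}[Intuition of proof]
Lower the threshold until the last coordinate exceeds it. Given that coordinate and the shock responsible, what remains is a problem of the same kind with fewer coordinates and fewer shocks. This expresses $h'$ through smaller problems using only power series with nonnegative coefficients. See Appendices~\ref{app:cover} and~\ref{app:pgf}.
\end{proof}

From now on $N$ is the variable in \eqref{eq:pgf}. A reflected fit amounts to replacing $N$ by a constant, and convexity fixes the direction of the error.

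\begin{corollary}[Single Crossing]\label{cor:cross}
For every MEV and $0<v<u<1$,
\begin{equation}\label{eq:bracket}
h(u)^{\log v/\log u}\le h(v)\le\frac vu\,h(u).
\end{equation}
The first inequality is an equality if and only if $X$ is block independent. For any other $X$, if $u^a\le h(u)$, then $v^a<h(v)$ for all $v<u$, and $v^a/h(v)\to0$ as $v\to0$.
\end{corollary}

\begin{proof}
Put $\sigma=\log v/\log u>1$. Jensen's inequality gives $\E(u^N)^\sigma\ge(\E u^N)^\sigma$, strictly unless $N$ is constant. The upper bound follows from $N\ge1$. Suppose that $N$ is not constant and has smallest possible value $n_0$. Then $u^a\le h(u)<u^{n_0}$ forces $a>n_0$, while $h(v)\ge\PP[N=n_0]v^{n_0}$.
\end{proof}

The left side of \eqref{eq:bracket} is exactly the prediction of a reflected fit that is correct at level $u$. No MEV that agrees with the fit at that level has a smaller joint risk at a rarer level.

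\section{The Error of Reflected Fits}

\subsection{A Universal Threshold}

By \eqref{eq:pgf}, the variable $\min_k(-\log U_k)$ is a mixture of exponentials with rate $N$. Hence
\[
a^\dagger=1/\E[1/N].
\]
The level at which $u^{a^\dagger}$ falls below $h(u)$ depends on the model. One might expect that it can be pushed far into the tail by taking $d$ large. In fact the worst case occurs in dimension two.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $u_*\approx0.266$ be the unique solution in $(0,1)$ of
\[
(1-u)\log(1-u)=\Big(\frac{\pi^2}{6}-1\Big)u\log u .
\]
For every $d\ge2$ and every $d$-variate MEV,
\[
u^{a^\dagger}\le h(u)\qquad\text{for all }0<u\le u_* .
\]
The inequality is strict for $u<u_*$ unless $X$ is block independent. For each $d\ge2$ and $u\in(u_*,1)$, some $d$-variate MEV violates it.
\end{theorem}

\begin{proof}[Intuition of proof]
Among MEVs with a given $\chi$, the bivariate ones have the stochastically smallest $N$. A tangent line argument then reduces the claim to $d=2$, where it follows from two inequalities for the trigamma function. The constant comes from pairs that are almost completely dependent. See Appendix~\ref{app:threshold}.
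\end{proof}

Since $u_*>1/4$, the theorem covers all common quantiles above the 75th percentile, which is the cutoff in the synthetic survival experiments of \citet{hasan}. The size of the error can also be bounded without reference to $d$. From $h(u)\ge\chi u$ and $\E[1/N]\le(1+\chi)/2$ we obtain
\[
\frac{u^{a^\dagger}}{h(u)}\le\frac1\chi\,u^{(1-\chi)/(1+\chi)}\qquad\text{whenever }\chi>0 .
\]
For the bivariate logistic model with $\alpha=1/2$, formula \eqref{eq:biv} below gives $a^\dagger\approx1.31$. At the 99th percentile the fit reports about $0.0024$, and the true probability is about $0.0059$.

The function $A^\dagger$ is defined without shape constraints, so the best network may differ from it. Corollary~\ref{cor:cross} applies to that network regardless, and so does the following statement.

\begin{proposition}[Constrained Fits]\label{prop:constrained}
Let $\mathcal A$ be a class of Pickands functions that contains $(1-\epsilon)\max_kw_k+\epsilon$ for all $\epsilon\in[0,1]$, as do the single layer $d$MNNs of any width. Suppose that $A\in\mathcal A$ minimizes \eqref{eq:loss}, averaged over uniform $\bw$. If $0<\chi<1$, then $C_A(u,\dots,u)/h(u)\to0$ as $u\to0$.
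\end{proposition}

The proof is in Appendix~\ref{app:constrained}.

\subsection{Unequal Quantiles}

For $\bt\in[0,\infty)^d$ define
\[
\tau(\bt)=\min_{\mathcal P}\sum_{I\in\mathcal P}\max_{k\in I}t_k,
\]
where $\mathcal P$ ranges over the partitions of $[d]$ whose blocks all have $\chi_I>0$. The partition into singletons always qualifies.

\begin{theorem}[Arbitrary Rays]\label{thm:rays}
For every MEV there is a constant $c>0$, depending on the MEV, such that
\[
c\,e^{-\tau(\bt)}\le\bar C(e^{-\bt})\le e^{-\tau(\bt)}\qquad\text{for all }\bt\in[0,\infty)^d .
\]
Consequently, for each $\bw\in\Delta_{d-1}$, the ratio $C_{A^\dagger}(e^{-z\bw})/\bar C(e^{-z\bw})$ either equals $1$ for all $z\ge0$ or tends to $0$ exponentially fast as $z\to\infty$.
\end{theorem}

\begin{proof}[Intuition of proof]
One shock per block gives the lower bound. For the upper bound, reveal the shock that produces the rarest exceedance and recurse on the coordinates that it misses. See Appendix~\ref{app:rays}.
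\end{proof}

Counting shocks to find a tail exponent is familiar from hidden regular variation \citep{dfk}. The recursion is a weighted form of the branching argument for minimum transversals of a hypergraph \citep{gyarfas}. What determines the sign of the error is that the upper bound holds with constant one.

\subsection{A Lower Bound for Every Architecture}

We now allow the Pickands function to be chosen with full knowledge of the distribution. Let
\[
\rho_d=\sup_X\ \inf_A\ \sup_{\bu\in(0,1]^d}|\bar C(\bu)-C_A(\bu)|,
\]
where $X$ ranges over $d$-variate MEVs and $A$ over all Pickands functions.

\begin{theorem}[Worst Case Error]\label{thm:worst}
If $m=\lfloor\sqrt d\rfloor\ge3$, then
\[
1-2m^{-1/3}\log m\le\rho_d\le1-d^{-1/2}.
\]
The lower bound holds for an MEV whose Pickands function is a single layer $d$MNN of width $m$.
\end{theorem}

\begin{proof}[Intuition of proof]
Take $m$ independent groups, each with one common shock. At one level the members of a group exceed together, which forces the fit to make them strongly dependent. At a lower threshold, that same dependence makes the fit declare an unlikely event almost certain. See Appendix~\ref{app:worst}.
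\end{proof}

For large $d$, every reflected extreme value copula is thus worse on this example, in uniform error, than the constant answer $1/2$.

\section{An Application to Monotone Formulas}\label{sec:cnf}

In a shock model, joint exceedance means that each coordinate receives at least one shock. This is a monotone formula in conjunctive normal form (CNF), so our representation applies to such formulas.

Let the variables be independently true with probability $p$, and let $P(p)$ be the probability that the formula holds. Its \emph{total influence} $\mathrm{Inf}_p$ is the expected number of variables whose flip changes its value. For general $k$-CNF formulas at $p=1/2$, \citet{boppana} proved the bound $2k$, \citet{traxler} proved $2kP\log_2(1/P)$, and \citet{amano} proved $k$. \citet{schedertan} determined the optimal dependence on $P$. To our recollection, they also raise the monotone case as a question, with tribes as the candidate extremizer. Here \emph{tribes} means a conjunction of disjoint clauses of size $k$.

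\begin{corollary}[Tribes Are Extremal]\label{cor:cnf}
Consider a nonconstant monotone CNF with at most $k$ variables in each clause. Let $0<p<1$ and $u=1-(1-p)^k$. Then $P$ is a probability generating function of $u$, and
\[
\mathrm{Inf}_p\le k(1-p)^{k-1}\,\frac{P\log(1/P)}{u\log(1/u)} .
\]
Equality holds for tribes with any number of clauses. In particular,
\[
\mathrm{Inf}_{1/2}\le\frac{2kP\log(1/P)}{1-2^{-k}}\le\frac{2k}{e\,(1-2^{-k})} .
\]
\end{corollary}

The logarithms here are natural. For monotone formulas of large width, this improves Traxler's bound by the factor $\log2$ and Amano's by the factor $2/e$. The proof is in Appendix~\ref{app:cnf}.

\section{Concluding Remarks}

Along common quantiles, the survival function of an MEV is a mixture of integer powers, while a reflected fit is a single power. The gap between them has a definite sign in the tail, and no increase in width, depth or sample size closes it. For conservative extrapolation, the right side of \eqref{eq:bracket} is valid for every MEV and needs only one joint exceedance probability.

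\medskip\noindent\textbf{Limitations.}
Our results concern exact MEVs with known margins, and they describe bias rather than sampling error. The constant $u_*$ is proved for the unconstrained fit $A^\dagger$ at common quantiles. The results do not affect the use of $d$MNNs for the distribution function of unreflected data, or for sampling.

The mixture representation does not extend to all rays $e^{-z\bw}$. For $\ell(x,y)=x+y-\gamma\min(x,y)$ with $0<\gamma<1$, we have
\[
\bar C(v^2,v)=v^2-(1-v)\big(1-(1-v^2)^{1-\gamma}\big),
\]
and the coefficient of $v^4$ is $-\gamma(1-\gamma)/2$.

\medskip\noindent\textbf{Future Work.}
We expect that $\bar C(u_1^\sigma,\dots,u_d^\sigma)\ge\bar C(\bu)^\sigma$ nevertheless holds for all $\bu$ and $\sigma\ge1$, but we have not proved it. The exponent of $1-\rho_d$, which Theorem~\ref{thm:worst} places between $1/6$ and $1/2$, also remains open.

\begin{thebibliography}{99}\small
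\bibitem[Amano(2011)]{amano} K.~Amano. Tight bounds on the average sensitivity of $k$-CNF. \emph{Theory of Computing}, 7, 2011.
\bibitem[Birnbaum et~al.(1966)]{bem} Z.~W. Birnbaum, J.~D. Esary, and A.~W. Marshall. A stochastic characterization of wear-out for components and systems. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[Boppana(1997)]{boppana} R.~B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.}, 63, 1997.
\bibitem[Das et~al.(2022)]{dfk} B.~Das, V.~Fasen-Hartmann, and C.~Kl\"uppelberg. Tail probabilities of random linear functions of regularly varying random vectors. \emph{Extremes}, 25, 2022.
\bibitem[Dombry and \'Eyi-Minko(2013)]{dem} C.~Dombry and F.~\'Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.}, 18, 2013.
\bibitem[Gy\'arf\'as(1977)]{gyarfas} A.~Gy\'arf\'as. Partition covers and blocking sets in hypergraphs (in Hungarian). \emph{MTA SZTAKI Tanulm\'anyok}, 71, 1977.
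\bibitem[Hasan et~al.(2021)]{hasan} A.~Hasan, K.~Elkhalil, Y.~Ng, J.~Pereira, S.~Farsiu, J.~Blanchet, and V.~Tarokh. Modeling extremes with $d$-max-decreasing neural networks. arXiv:2102.09042, 2021.
\bibitem[Jan{\ss}en et~al.(2022)]{jns} A.~Jan{\ss}en, S.~Neblung, and S.~Stoev. Tail-dependence, exceedance sets, and metric embeddings. arXiv:2212.01044, 2022.
\bibitem[Koike et~al.(2026)]{koike} T.~Koike, M.~Hofert, and H.~Tsunekawa. Measuring multivariate maximal tail dependence. arXiv:2605.25766, 2026.
\bibitem[Last and Penrose(2017)]{lp} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem[Ledford and Tawn(1996)]{lt96} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83, 1996.
\bibitem[Ledford and Tawn(1997)]{lt97} A.~W. Ledford and J.~A. Tawn. Modelling dependence within joint tail regions. \emph{J. R. Stat. Soc. B}, 59, 1997.
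\bibitem[Marshall and Olkin(1967)]{mo67} A.~W. Marshall and I.~Olkin. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem[Marshall and Olkin(1983)]{mo83} A.~W. Marshall and I.~Olkin. Domains of attraction of multivariate extreme value distributions. \emph{Ann. Probab.}, 11, 1983.
\bibitem[O'Donnell(2014)]{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Pickands(1981)]{pickands} J.~Pickands. Multivariate extreme value distributions. \emph{Bull. Int. Statist. Inst.}, 49, 1981.
\bibitem[Scheder and Tan(2013)]{schedertan} D.~Scheder and L.-Y. Tan. On the average sensitivity and density of $k$-CNF formulas. In \emph{APPROX--RANDOM}, 2013.
\bibitem[Schlather and Tawn(2002)]{st02} M.~Schlather and J.~A. Tawn. Inequalities for the extremal coefficients of multivariate extreme value distributions. \emph{Extremes}, 5, 2002.
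\bibitem[Traxler(2009)]{traxler} P.~Traxler. Variable influences in conjunctive normal forms. In \emph{SAT}, 2009.
\bibitem[Wadsworth and Tawn(2012)]{wt12} J.~L. Wadsworth and J.~A. Tawn. Dependence modelling for spatial extremes. \emph{Biometrika}, 99, 2012.
\bibitem[Wadsworth and Tawn(2013)]{wt13} J.~L. Wadsworth and J.~A. Tawn. A new representation for multivariate tail probabilities. \emph{Bernoulli}, 19, 2013.
\end{thebibliography}

\appendix

\section{A Covering Lemma}\label{app:cover}

A \emph{shock system} on a finite set $J$ is a finite family of subsets $I_j\subseteq J$ with independent exponential arrival times $G_j$ of rates $\theta_j>0$. An element $k$ is covered at time $T_k=\min\{G_j:k\in I_j\}$, where $\min\emptyset=\infty$. Its \emph{rate} is $\beta_k=\sum_{j:k\in I_j}\theta_j$. The \emph{cover function} of the system is
\[
f(u)=\PP\big[T_k\le-\log(1-u)\text{ for all }k\in J\big],\qquad0\le u<1 .
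\]

\begin{lemma}\label{lem:cover}
If $\beta_k\le1$ for all $k\in J$, then $f$ is given on $[0,1)$ by a power series with nonnegative coefficients. If moreover $J\ne\emptyset$ and all $\beta_k>0$, then $f$ is the generating function of a random positive integer, and $f'(0)=\sum_{j:I_j=J}\theta_j$.
\end{lemma}

\begin{proof}
We use induction on $|J|$. For $J=\emptyset$ we have $f=1$. Otherwise order $J$ and put $T=\max_kT_k$. Almost surely on $\{T<\infty\}$ there is a unique shock $j$ with $G_j=T$, and the smallest element $k$ with $T_k=T$ belongs to $I_j$. Call $(j,k)$ the \emph{last pair}.

Fix $j$ and $k\in I_j$, and condition on $G_j=x$. Up to a null set, $(j,k)$ is the last pair exactly when both of the following hold:
\begin{enumerate}
\item[(i)] every other shock containing $k$ arrives after time $x$;
\item[(ii)] every element of $J_{j,k}=(J\setminus I_j)\cup\{l\in J:l<k\}$ is covered before time $x$ by a shock not containing $k$.
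\end{enumerate}
The elements of $I_j$ larger than $k$ impose no condition, because shock $j$ covers them at time $x$.

The two events involve disjoint families of shocks, so they are independent. Event (i) has probability $e^{-(\beta_k-\theta_j)x}$. Event (ii) has probability $f_{j,k}(1-e^{-x})$, where $f_{j,k}$ is the cover function of the system induced on $J_{j,k}$ by the shocks not containing $k$. That system has rates at most $1$, and $k\notin J_{j,k}$, so the induction hypothesis applies to it.

Multiplying by the density $\theta_je^{-\theta_jx}$ and summing over pairs gives
\[
\PP[T\le y]=\int_0^y\sum_j\sum_{k\in I_j}\theta_je^{-\beta_kx}f_{j,k}(1-e^{-x})\dd x .
\]
With $u=1-e^{-y}$, this says that $f(0)=0$ and
\begin{equation}\label{eq:recursion}
f'(u)=\sum_j\sum_{k\in I_j}\theta_j\,(1-u)^{-(1-\beta_k)}f_{j,k}(u).
\end{equation}
Since $1-\beta_k\ge0$, the binomial series of $(1-u)^{-(1-\beta_k)}$ has nonnegative coefficients. Products, sums and integration from $0$ preserve this property, which completes the induction.

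If all rates are positive, then $T<\infty$ almost surely, so the coefficients sum to $f(1-)=1$. Finally, $f_{j,k}(0)$ equals $1$ when $J_{j,k}=\emptyset$ and $0$ otherwise. The set $J_{j,k}$ is empty exactly when $I_j=J$ and $k$ is the first element of $J$. Thus \eqref{eq:recursion} gives the stated value of $f'(0)$.
\end{proof}

\section{Proofs}

\subsection{Random Sample Size}\label{app:pgf}

\begin{proof}[Proof of Theorem~\ref{thm:pgf}]
Fix $x>0$. Give each point $(r,\bs)$ of $\Pi$ the type $\{k:r\le xb_ks_k\}$. The numbers of points of the nonempty types $I$ are independent Poisson variables. Rescaling $r$ shows that their means have the form $x\theta_I$, with $\theta_I$ independent of $x$. Moreover,
\[
\sum_{I\ni k}\theta_I=\int b_ks_k\dd\Lambda=b_k,\qquad\theta_{[d]}=\int\min_kb_ks_k\dd\Lambda .
\]
By \eqref{eq:poisson}, $\min_kb_kX_k\ge1/x$ if and only if the types present cover $[d]$. Type $I$ is present with probability $1-e^{-x\theta_I}$. Hence
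\[
\PP\big[\min_kb_kX_k\ge1/x\big]=f(1-e^{-x}),
\]
where $f$ is the cover function of the shock system formed by the sets $I$ with $\theta_I>0$. By Lemma~\ref{lem:cover}, $f(u)=\E u^N$ for a random positive integer $N$. Since $\PP[Y_1\ge1/x]=1-e^{-x}$, this proves the representation. For $\mathbf b=(1,\dots,1)$ we obtain $h=f$ and $\PP[N=1]=\theta_{[d]}=\chi$.

For the remaining claims, delete repeated coordinates. This does not change $h$, and we let $d$ denote the number that remain. If $\ell(\mathbf 1_{\{k,l\}})=1$, then $s_k=s_l$ for $\Lambda$-almost every $\bs$, so $X_k=X_l$. Therefore $\ell(\mathbf 1_I)>1$ whenever $|I|\ge2$. Inclusion--exclusion gives
\[
h(u)=\sum_{I\subseteq[d]}(-1)^{|I|}(1-u)^{\ell(\mathbf 1_I)},
\]
and only singletons contribute to $h'(1-)$. Thus $\E N=h'(1-)=d$.

If the remaining coordinates are independent, then $h(u)=u^d$ and $N=d$. Conversely, a constant $N$ must equal $d$, so that $h(u)=u^d$. If $\chi_{\{k,l\}}>0$ for some $k\ne l$, the lower bound of Theorem~\ref{thm:rays} gives $h(u)\ge cu^{d-1}$, a contradiction as $u\to0$. (Appendix~\ref{app:rays} does not use the present theorem.) So $\Lambda$ is concentrated on the vertices of the simplex, and the coordinates are independent by \eqref{eq:poisson}.
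\end{proof}

\subsection{Sharp Threshold}\label{app:threshold}

Throughout, $z=-\log u$, $x=-\log(1-u)$ and $c_0=\pi^2/6-1=0.6449\ldots$.

\medskip\noindent\textbf{The Constant.}
The equation for $u_*$ is $\varrho(u)=c_0$, where $\varrho(u)=(1-u)x/(uz)$. We have
\[
(\log\varrho)'(u)=\frac{u/x+(1-u)/z-1}{u(1-u)}>0,
\]
because $x<u/(1-u)$ and $z<(1-u)/u$. Also $\varrho(0.25)<0.623$ and $\varrho(0.27)>0.649$. So $u_*$ is unique and lies in $(0.25,0.27)$. On that interval $z>1.3$, $uz<0.354$ and $u(1-u)<0.198$. At $u=u_*$ we therefore have
\begin{equation}\label{eq:numeric}
z>1,\qquad4u>1,\qquad u^2<e^{-2},\qquad2uz<1-u,\qquad6u(1-u)<z .
\end{equation}

\noindent\textbf{The Bivariate Case.}
Let $\eta\in[0,1]$. For a bivariate MEV with $\chi=1-\eta$, write $h_\eta$ and $N_\eta$ for $h$ and $N$, and put $\mu(\eta)=\E[1/N_\eta]$. Since $\ell(1,1)=1+\eta$,
\begin{equation}\label{eq:biv}
h_\eta(u)=2u-1+(1-u)^{1+\eta},\qquad
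\mu(\eta)=\int_0^1\frac{h_\eta(v)}v\dd v=2-\sum_{n\ge1}\Big(\frac1n-\frac1{n+1+\eta}\Big).
\end{equation}
In particular $\mu(0)=1$, $\mu(1)=1/2$ and $\mu'=-S$, where
\[
S(\eta)=\sum_{n\ge2}\frac1{(n+\eta)^2}=\int_0^\infty e^{-\eta t}g(t)\dd t,\qquad g(t)=\frac{te^{-2t}}{1-e^{-t}} .
\]
Note that $S(0)=c_0$. Put $R=-S'>0$. The first inequality in the next lemma is a known property of the trigamma function; we include a proof of both.

\begin{lemma}\label{lem:trigamma}
On $[0,1]$ we have $R\le S^2$ and $(\log S)''\le R$.
\end{lemma}

\begin{proof}
The function $g$ is log-concave, since $(\log g)''=-t^{-2}+(2\sinh(t/2))^{-2}<0$, and $g(0+)=1$. Hence $g(s)g(t-s)\ge g(t)$ for $0<s<t$, so $(g*g)(t)\ge tg(t)$. Taking Laplace transforms gives $S^2\ge R$.

Let $V$ have the log-concave density $e^{-\eta t}g(t)/S$ on $(0,\infty)$. Its survival function is then log-concave and equals $1$ at $0$, so $\PP[V>s+t]\le\PP[V>s]\,\PP[V>t]$. Integrating over $s,t>0$ gives $\E V^2/2\le(\E V)^2$. Therefore
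\[
(\log S)''=\operatorname{Var}V\le(\E V)^2=R^2/S^2\le R .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:biv}
If $u=u_*$, then $u^{1/\mu(\eta)}\le h_\eta(u)$ for all $\eta\in[0,1]$. If $u_*<u<1$, this fails for all sufficiently small $\eta>0$.
\end{lemma}

\begin{proof}
Put $a(\eta)=1/\mu(\eta)\in[1,2]$, so that $a'=Sa^2$. The function $D(\eta)=h_\eta(u)-e^{-za(\eta)}$ satisfies $D(0)=D(1)=0$ and
\[
D'(\eta)=zSa^2e^{-za}-xe^{-(1+\eta)x}.
\]
Thus $D'(0)=uz\,(c_0-\varrho(u))$. This is negative for $u>u_*$, which proves the second claim.

Now let $u=u_*$. The sign of $D'$ is the sign of
\[
K(\eta)=\log(zSa^2)-za-\log x+(1+\eta)x,
\]
and $K(0)=0$. Differentiation gives $K'=(\log S)'+2Sa-zSa^2+x$, and then
\[
K''=(\log S)''-Ra(2-za)-2S^2a^2(za-1).
\]
Since $za>1$, Lemma~\ref{lem:trigamma} yields
\[
K''\le R\Big[1-a\big(2za^2-(z+2)a+2\big)\Big]\le R(1-z)<0 .
\]
For the middle step, the quadratic in parentheses equals $z$ at $a=1$ and increases for $a\ge1$.

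So $K$ is concave and vanishes at $0$. Once it is negative it stays negative. Hence $D$ is first nondecreasing and then nonincreasing. As $D$ vanishes at both endpoints, $D\ge0$.
\end{proof}

\noindent\textbf{Reduction to Two Dimensions.}

\begin{lemma}\label{lem:order}
For any MEV, put $\eta=1-\chi$. Then $N$ and $N_\eta$ can be coupled so that $N\ge N_\eta$ and the events $\{N=1\}$ and $\{N_\eta=1\}$ agree almost surely.
\end{lemma}

\begin{proof}
If $\eta=0$, both variables equal $1$. Otherwise take the shock system of Appendix~\ref{app:pgf}, remove the shock $[d]$, whose rate is $\chi$, and divide the remaining rates by $\eta$. Every element again has rate $1$, and no shock covers all of $[d]$. By Lemma~\ref{lem:cover}, the new cover function is the generating function of an integer $\tilde N\ge2$.

Put $y=1-(1-u)^\eta$. The original system fails to cover $[d]$ by time $x$ exactly when the shock $[d]$ has not arrived and the other shocks fail to cover. Thus $1-h(u)=(1-u)^\chi(1-\E y^{\tilde N})$, and
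\[
\sum_{n\ge0}\PP[N>n]u^n=\frac{1-h(u)}{1-u}=\frac{1-\E y^{\tilde N}}{1-y}=1+y+\sum_{i\ge2}\PP[\tilde N>i]\,y^i .
\]
By \eqref{eq:biv}, the corresponding series for $N_\eta$ is $1+y$. Since $0<\eta\le1$, the power series of $y$ in $u$ has nonnegative coefficients. Hence $\PP[N>n]\ge\PP[N_\eta>n]$ for all $n$, and the quantile coupling has $N\ge N_\eta$. Both variables equal $1$ with probability $\chi$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $u=u_*$ and $p=h(u)$. Define $\Psi(q)=z/\log(1/q)$ for $0<q<1$. The inequality $u^{a^\dagger}\le p$ is equivalent to
\begin{equation}\label{eq:goal}
\E[1/N]\le\Psi(p).
\end{equation}
We have $\Psi(u^n)=1/n$. The derivative $\Psi'(q)=z/(q\log^2q)$ decreases on $(0,e^{-2}]$ and increases on $[e^{-2},1)$.

\emph{Case 1: $p\le u^2$.} Let $L$ be the tangent line to $\Psi$ at $p$. Since $\Psi$ is concave on $(0,u^2]$, we have $L(u^n)\ge1/n$ for $n\ge2$. The same holds for $n=1$, because \eqref{eq:numeric} gives
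\[
L(u)=L(u^2)+\Psi'(p)(u-u^2)\ge\frac12+\Psi'(u^2)(u-u^2)=\frac12+\frac{1-u}{4uz}>1 .
\]
Therefore $\E[1/N]\le\E L(u^N)=L(p)=\Psi(p)$.

\emph{Case 2: $p>u^2$.} Put $\lambda=1/(uz)=\Psi'(u)$. Since $\Psi'(u^2)=\lambda/(4u)<\lambda$, we have $\Psi'\le\lambda$ on $[u^2,u]$. The sequence $1/n-\lambda u^n$ is nonincreasing for $n\ge2$. Indeed, this amounts to
\[
\lambda\,n(n+1)u^n(1-u)\le1 .
\]
The left side decreases in $n\ge2$ because $u<1/2$, and at $n=2$ it equals $6u(1-u)/z<1$.

Let $\eta=1-\chi$ and $p_\eta=h_\eta(u)$. The coupling of Lemma~\ref{lem:order} gives $u^2<p\le p_\eta\le u$ and
\[
\E[1/N]-\lambda p\le\mu(\eta)-\lambda p_\eta .
\]
By Lemma~\ref{lem:biv}, $\mu(\eta)\le\Psi(p_\eta)$. Hence
\[
\E[1/N]\le\Psi(p_\eta)-\lambda(p_\eta-p)\le\Psi(p).
\]

This proves \eqref{eq:goal}, and with it the theorem at $u_*$. Corollary~\ref{cor:cross} extends the inequality to all smaller levels, strictly unless $X$ is block independent. For $u>u_*$, Lemma~\ref{lem:biv} supplies a bivariate counterexample. Repeating one of its coordinates gives a counterexample in any dimension, since neither $h$ nor $a^\dagger$ changes.
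\end{proof}

\subsection{Constrained Fits}\label{app:constrained}

\begin{proof}[Proof of Proposition~\ref{prop:constrained}]
Let $M(\bw)=\max_kw_k$. Along the segment $(1-\epsilon)M+\epsilon$, the derivative of the averaged loss at $\epsilon=0$ is
\[
\int_{\Delta_{d-1}}\big(1-M(\bw)\big)\Big(\E Z_{\bw}-\frac1{M(\bw)}\Big)\dd\bw .
\]
Each $-\log U_k$ has mean $1$, so $\E Z_{\bw}\le1/M(\bw)$ everywhere. At the center of the simplex, $\E Z_{\bw}=d\,\E[1/N]<d$, because $\chi<1$. By dominated convergence, the strict inequality persists near the center. The derivative is therefore negative, and $A\ne M$.

A Pickands function with value $1/d$ at the center describes identical coordinates, and so equals $M$. It follows that the exponent $a$ of $A$ exceeds $1$. Hence $u^a/h(u)\le u^{a-1}/\chi\to0$.
\end{proof}

\subsection{Arbitrary Rays}\label{app:rays}

We use two standard facts about Poisson processes \citep{lp}. The Harris--FKG inequality says that increasing events are positively correlated. The second fact follows from the Mecke equation. Given the point of $\Pi$ that minimizes $r/s_k$, with minimum value $y$, the other points form a Poisson process with the original intensity restricted to $\{r/s_k>y\}$, where $r/0=\infty$.

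\begin{proof}[Proof of Theorem~\ref{thm:rays}]
Put $u_k=e^{-t_k}$ and $B_J=\{U_k\le u_k\text{ for all }k\in J\}$. These are increasing events of $\Pi$.

\emph{Lower bound.} Let $I$ be a block of an optimal partition, and let $v=\min_{k\in I}u_k$. If $v=1$, then $\PP[B_I]=1$. Otherwise $B_I$ occurs as soon as some point has $r\le-\log(1-v)\min_{k\in I}s_k$. In both cases,
\[
\PP[B_I]\ge1-(1-v)^{\chi_I}\ge\chi_Iv .
\]
Multiplying over the blocks by Harris--FKG gives the bound, with $c$ the minimum of $\prod_{I\in\mathcal P}\chi_I$ over the admissible partitions.

\emph{Upper bound.} Define $\tau_J$ like $\tau(\bt)$, using partitions of $J$, with $\tau_\emptyset=0$. We prove $\PP[B_J]\le e^{-\tau_J}$ by induction on $|J|$. Choose $k\in J$ with the largest $t_k$, and condition on the point $(r,\bs)$ that attains $X_k$. This point determines whether $U_k\le u_k$, an event of probability $u_k$.

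The set $I=\{l\in J:s_l>0\}$ contains $k$. Almost surely $\chi_I>0$, because $\Pi$ has no points in a set of zero intensity. The exceedances in $J\setminus I$ must come from the other points, whose conditional intensity is at most that of $\Pi$. Their conditional probability is therefore at most $\PP[B_{J\setminus I}]$. Hence
\[
\PP[B_J]\le\max_{I\subseteq J:\ k\in I,\ \chi_I>0}e^{-t_k-\tau_{J\setminus I}}\le e^{-\tau_J}.
\]

\emph{Consequence.} The continuous function $z\mapsto\PP[Z_{\bw}>z]=\bar C(e^{-z\bw})$ is at most $e^{-z\tau(\bw)}$. Integration gives $A^\dagger(\bw)\ge\tau(\bw)$. If equality holds, the two functions coincide, and the fit is exact on the ray. Otherwise the ratio in the theorem is at most $c^{-1}e^{-z(A^\dagger(\bw)-\tau(\bw))}$.
\end{proof}

\subsection{Worst Case Error}\label{app:worst}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
\emph{Lower bound.} We may assume that $m^{-1/3}\log m<1$. Take independent unit Fr\'echet variables $Y_i$ and $Y_{ij}$, and put
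\[
X_{ij}=\tfrac12\max(Y_i,Y_{ij}),\qquad i,j\in[m].
\]
Add $d-m^2$ independent coordinates. The Pickands function is the single layer $d$MNN whose $i$th unit has weight $m/2$ on the group $I_i=\{(i,j):j\in[m]\}$ and weight $0$ elsewhere. The linear term of the architecture supplies the individual shocks.

For $0<q<1$, let $\bu(I,q)$ equal $1-q^2$ on $I$ and $1$ elsewhere. At this level, each shock independently fails to produce an exceedance with probability $q$. Thus
\begin{equation}\label{eq:group}
\bar C(\bu(I_i,q))=1-q+q(1-q)^m .
\end{equation}
Let $A$ be any Pickands function and $\ell_A$ its homogeneous extension, so that $C_A(\bu(I,q))=(1-q^2)^{\ell_A(\mathbf 1_I)}$. Put $\kappa=m^{2/3}/\log m$.

Suppose first that $\ell_A(\mathbf 1_{I_i})\ge\kappa$ for some $i$. Take $q=m^{-1/3}\log m$. At $\bu(I_i,q)$,
\[
\bar C-C_A\ge1-q-e^{-\kappa q^2}=1-m^{-1/3}\log m-m^{-1}.
\]

Otherwise let $I=\bigcup_iI_i$. Subadditivity gives $1\le\ell_A(\mathbf 1_I)\le m\kappa$. Take $q=(\log m)/m$, so that $(1-q)^m\le1/2$. By \eqref{eq:group} and independence of the groups,
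\[
\bar C(\bu(I,q))\le(1-q/2)^m\le m^{-1/2}.
\]
Bernoulli's inequality gives
\[
C_A(\bu(I,q))\ge1-m\kappa q^2=1-m^{-1/3}\log m .
\]
In both cases the error is at least $1-2m^{-1/3}\log m$.

\emph{Upper bound.} Use the logistic Pickands function $A(\bw)=\|\bw\|_2$. By Harris--FKG and uniformity of the margins, $\|\bt\|_\infty\le-\log\bar C(e^{-\bt})\le\|\bt\|_1$. Let $y\le y'$ be the two numbers $\|\bt\|_2$ and $-\log\bar C(e^{-\bt})$ in increasing order. Then $y\ge d^{-1/2}y'$. Concavity gives $1-e^{-y}\ge d^{-1/2}(1-e^{-y'})$, and so $e^{-y}-e^{-y'}\le1-d^{-1/2}$.
\end{proof}

\subsection{Monotone Formulas}\label{app:cnf}

\begin{proof}[Proof of Corollary~\ref{cor:cnf}]
Let $J$ be the set of clauses. Give each variable a shock of rate $1/k$ that covers the clauses containing it. Every clause then has rate in $(0,1]$. By time $-k\log(1-p)=-\log(1-u)$, each shock has arrived independently with probability $p$. Lemma~\ref{lem:cover} therefore gives $P(p)=f(u)=\E u^{N}$ for a random positive integer $N$.

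The function $\varphi(y)=y\log(1/y)$ is concave, so
\[
u\log(1/u)\,f'(u)=\E\,\varphi(u^N)\le\varphi(P).
\]
For a monotone formula, the Margulis--Russo formula states that $\mathrm{Inf}_p=P'(p)$ \citep{odonnell}. Since $P'(p)=k(1-p)^{k-1}f'(u)$, the bound follows. For tribes with $n$ clauses we have $P=u^n$, and equality holds. The bounds at $p=1/2$ follow from $\log(1/u)\ge1-u=2^{-k}$ and $\varphi\le1/e$.
\end{proof}

\end{document}
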